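# Merging common variational inclusions into a single monotone inclusion: product spaces and Radon–Hurwitz numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables are needed to rewrite $N$ common monotone variational inclusions in $\mathbb R^m$, $m\ge3$, as one monotone inclusion whose solution set projects onto the original one. The new operators may be computed by any deterministic procedure that makes finitely many adaptive evaluations, provided that the result commutes with translations and depends continuously on the single-valued data. For $N\le m$ the least dimension is $Nm$, so the product space is optimal. For problems without multi-valued parts we determine it for every $N$: it is $Nm-\rho(m,N-1)$, where $\rho(m,n)$ is the largest dimension of a linear space of real $m\times n$ matrices whose nonzero members have rank $m$. Thus the first saving occurs at $N=m+1$ and equals the Radon–Hurwitz number of $m$. The lower bounds rest on a classification of the procedures of this kind that preserve monotonicity.

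**Keywords.** Common variational inclusion; Monotone operator; Minimal lifting; Product space; Radon–Hurwitz number.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given monotone Lipschitz mappings $F_i:H\to H$ and maximal monotone operators $A_i:H\to2^H$, the common variational inclusion (CVI) problem is to

$$\text{find } u^*\in H\quad\text{such that}\quad 0\in F_i(u^*)+A_i(u^*),\qquad i=1,\dots,N.\tag{1.1}$$

Its solution set is denoted by $\Omega$. The case $N=1$ is the ordinary variational inclusion

$$0\in F(u^*)+A(u^*).\tag{1.2}$$

Li, Dong and Gibali [7] solve (1.1) by a parallel multi-step inertial contracting algorithm. At a point $v$, its parallel step computes

$$\begin{cases}z^i=J^{A_i}_r(v-rF_i(v)),\\ d^i=v-z^i-r(F_i(v)-F_i(z^i)),\\ y^i=v-\delta\beta^id^i,\end{cases}\tag{1.3}$$

with data-dependent scalars $\beta^i$, and keeps the candidate $\bar y$ farthest from the current iterate. Without inertia, $v\mapsto v-\bar y$ is a single mapping on $H$ that vanishes exactly on $\Omega$ and costs finitely many evaluations. Nothing in the construction makes this mapping monotone, however. If some variant of it were monotone and Lipschitz, then (1.1) would be a special case of (1.2) in the same space, and every method for (1.2) would apply to it.

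Adding the operators does not work, as $F_2=-F_1$ with $F_1$ skew-adjoint shows. The product space of Pierra [11] does work, but it multiplies the number of variables by $N$. This suggests the following question.

*If adaptive coefficients, line searches and selection rules are all allowed, how many variables are needed to write (1.1) in the form (1.2)?*

The closest earlier results concern zeros of a sum of $N$ operators. Campoy [4] reduced Pierra's space from $H^N$ to $H^{N-1}$. Ryu [12] showed that resolvent splitting of three operators needs more than one copy of $H$. Malitsky and Tam [8] proved that $N-1$ copies are necessary and sufficient when each resolvent is used once, and Morin, Banert and Giselsson [9] extended the theory to forward evaluations. These lower bounds concern schemes with predetermined linear coefficients, and they count whole copies of $H$. They do not cover steps such as (1.3). In another direction, Gorbunov, Loizou and Gidel [5] showed that the extragradient operator $F(I-\gamma F)$ need not be cocoercive when $F$ is monotone and Lipschitz.

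We allow arbitrary deterministic procedures, with no bound on the number of evaluations, and we count scalar variables. The procedures must terminate, commute with translations, and return a value that depends continuously on the $F_i$. For $\dim H\ge3$ we prove the following.

* If such a procedure always turns monotone $1$-Lipschitz mappings $F_1,\dots,F_N$ with a common zero into a monotone mapping on $H$, then it computes $a+\sum_jb_jF_{i_j}(x+h_j)$ with constant $a$, $b_j\ge0$, $i_j$ and $h_j$ (Theorem 3.4). Adaptivity is therefore of no use.
* If $H=\mathbb R^m$ and $N\le m$, the least dimension of a reformulation is $Nm$. If all $A_i=0$, it is $Nm-\rho(m,N-1)$ for every $N$, with $\rho$ as in Definition 2.1 (Theorem 3.6).

Section 2 collects the tools, and Section 3 contains the two theorems. Section 4 evaluates the formula in some cases and examines the hypotheses. Section 5 lists what remains open.

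## 2. Preliminaries

We write $J_r^A=(I+rA)^{-1}$, and $P_C$ for the metric projection onto $C$. Standard facts on monotone operators can be found in [3].

**Definition 2.1.** $\rho(m,n)$ is the largest dimension of a linear space of real $m\times n$ matrices in which every nonzero matrix has rank $m$.

Equivalently, $\rho(m,n)$ is the largest $k$ for which there is a bilinear map $\mathbb R^k\times\mathbb R^m\to\mathbb R^n$ without zero divisors. Such maps have been studied extensively in topology; see, e.g., [6]. Clearly $\rho(m,n)=0$ for $n<m$. Also $\rho(m,n)\le n$, since a matrix in the space is determined by its first row.

**Lemma 2.2.** [1, 2] *If $m$ is an odd multiple of $2^{4a+b}$, where $0\le b\le3$, then $\rho(m,m)$ is the Radon–Hurwitz number $8a+2^b$.*

Let $X=\{1,\dots,N\}\times H$. We identify $(F_1,\dots,F_N)$ with the map $F:X\to H$ given by $F(i,p)=F_i(p)$. For $\xi=(i,p)$ we put $\xi+h=(i,p+h)$, and we write $F^x=F(\cdot+x)$. Balls, derivatives, monotonicity and Lipschitz constants refer to each copy of $H$ separately.

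We call $F$ *strict* if, for some $\mu>0$, it is $\mu$-strongly monotone and $(1-\mu)$-Lipschitz. A strict map remains strict after adding a map with a small enough Lipschitz constant. A proper convex combination of a strict map and a monotone $1$-Lipschitz map is strict.

A *test function* is a smooth bounded function $X\to\mathbb R$ whose derivatives of each order are bounded. Cutoff functions are obtained from smooth functions of $\|h\|^2$. A Lipschitz map into $H$ is absolutely continuous and almost everywhere differentiable on each line. Hence monotonicity and Lipschitz bounds can be checked on the derivatives $\partial_kF$ along lines with direction $k$.

In the next two lemmas, $Z\subset X$ is finite, $e$ is a unit vector, and $\Pi$ is the projection onto $e^\perp$.

**Lemma 2.3.** *Let $F$ be strict, and let the closed balls of radius $r$ about the points of $Z$ be disjoint. There exist $B:X\to H$, $s\in(0,r)$ and $c>0$ such that:*

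(a) *$B(\xi+te)=F(\xi)$ for $\xi\in Z$ and $|t|\le s$;*

(b) *$B+\varphi$ is monotone and $1$-Lipschitz whenever $\varphi:X\to H$ is smooth, $\|D\varphi\|\le c$ on $X$, and $\langle D\varphi\,k,k\rangle\ge-c\|\Pi k\|^2$ on these balls for all $k\in H$.*

*Proof.* Let $\mu\le1/4$ be a constant for which $F$ is strict. For $\xi\in Z$ put $\Lambda(h)=F(\xi)+\frac14(h+\Pi h)$. This map is strict with the same constant, and $\|\Lambda(h)-F(\xi+h)\|\le2\|h\|$. Put $\theta(t)=\min\{1,\frac\mu4\ln^+(r/t)\}$. On the ball about $\xi$, replace $F(\xi+h)$ by
$$(1-\theta(\|h\|))F(\xi+h)+\theta(\|h\|)\Lambda(h).$$
Since $t|\theta'(t)|\le\mu/4$, differentiating $\theta$ contributes a term of norm at most $\frac\mu2\|k\|$ to the derivative in direction $k$. So the new map is strict with constant $\mu/2$. It equals $\Lambda(h)$ for $\|h\|\le r_0:=r\exp(-4/\mu)$.

On the ball $\|h\|\le r_0$, replace it once more by
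$$F(\xi)+\tfrac14(R(h)+\Pi h),\qquad R(h)=(2-r_0/\|h\|)^+h .$$
The radial map $R$ is monotone and $2$-Lipschitz. It vanishes for $\|h\|\le r_0/2$ and equals $h$ for $\|h\|=r_0$. The resulting map $B$ is $(1-\frac\mu2)$-Lipschitz. It satisfies $\langle\partial_kB,k\rangle\ge\frac\mu2\|\Pi k\|^2$ inside the balls of radius $r_0$, and $\langle\partial_kB,k\rangle\ge\frac\mu2\|k\|^2$ outside them. Take $s=r_0/2$ and $c=\mu/2$. □

Fix a test function $\sigma$ with $\sigma(\xi+h)=\langle h,e\rangle$ near each $\xi\in Z$. The following field is modelled on the Kirchhoff–Love displacement of a bending plate.

**Lemma 2.4.** *Let $\psi$ be a test function with $\partial_e\psi=0$ near $Z$, and put $V_\psi=\psi e-\sigma\Pi\nabla\psi$. Then $DV_\psi$ is bounded and $\langle V_\psi,e\rangle=\psi$ on $X$. For $\xi\in Z$ and small $|t|$,*
$$V_\psi(\xi+te)=\psi(\xi)e-t\nabla\psi(\xi).$$
*Moreover, there is a constant $C$ such that $|\langle DV_\psi\,k,k\rangle|\le C\|\Pi k\|^2$ near $Z$.*

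*Proof.* Near $Z$ we have $\Pi\nabla\psi=\nabla\psi$ and $(\nabla^2\psi)e=0$. Hence
$$\langle DV_\psi\,k,k\rangle=\langle\nabla\psi,k\rangle\langle e,k\rangle-\langle e,k\rangle\langle\nabla\psi,k\rangle-\sigma\langle(\nabla^2\psi)k,k\rangle=-\sigma\langle(\nabla^2\psi)\Pi k,\Pi k\rangle$$
there. The other assertions are immediate. □

**Lemma 2.5.** *Let $G$ be a continuous monotone mapping on a Hilbert space. Suppose that $f=\langle G(\cdot),v\rangle$ is constant on every line with direction $v$. Then $\ell=G(\zeta+v)-G(\zeta)$ does not depend on $\zeta$, and $f(\zeta)=f(0)-\langle\ell,\zeta\rangle$.*

*Proof.* For $\eta>0$, monotonicity at $\zeta+\eta k+t'v$ and $\zeta+tv$ gives
$$\langle G(\zeta+\eta k+t'v)-G(\zeta+tv),k\rangle+(t'-t)\frac{f(\zeta+\eta k)-f(\zeta)}{\eta}\ge0.\tag{2.1}$$
Take $(t',t)=(\theta,0)$ and $(t',t)=(0,\theta)$, and let $\eta\downarrow0$. We find that $\theta$ times the difference quotient in (2.1) tends to $-\langle G(\zeta+\theta v)-G(\zeta),k\rangle$. This limit is linear in $\theta$, so
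$$G(\zeta+\theta v)=G(\zeta)+\theta\ell(\zeta),\qquad \ell(\zeta):=G(\zeta+v)-G(\zeta).$$
For $\eta=1$ and $t'=0$, the left side of (2.1) is now an affine function of $t\in\mathbb R$, so its slope is zero. That is, $f(\zeta+k)=f(\zeta)-\langle\ell(\zeta),k\rangle$ for all $\zeta$ and $k$. Thus $f$ is affine with gradient $-\ell(\zeta)$, and the claim follows. □

## 3. Main Results

We call the data $(F,A)$ *admissible* if they satisfy the assumptions of [7]:

(C1) $\Omega\neq\emptyset$.

(C2) Each $F_i$ is monotone and $1$-Lipschitz.

(C3) Each $A_i$ is maximal monotone.

Scaling $F_i+A_i$ does not change $\Omega$, so the normalization in (C2) just means that the Lipschitz constants are known. We write $A^x=(A_i(\cdot+x))_i$.

**Definition 3.1.** A *finite procedure* is a deterministic procedure which, at each step, either requests a value $F_i(p)$ or $J_r^{A_i}(p)$, or stops and returns a vector. Its action is an arbitrary function of the answers received so far, and it stops on all admissible data.

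A *rule* is a map $\Gamma$ on admissible data that is computed by a finite procedure and satisfies $\Gamma(F^{(n)},A)\to\Gamma(F,A)$ whenever $F^{(n)}\to F$ uniformly on bounded sets.

Let $Y$ be a Hilbert space. A mapping $\mathbf G$ on $H\times Y$, depending on the data, is *explicit* if there are rules $\Gamma_y$, $y\in Y$, with
$$\mathbf G(x,y)=\Gamma_y(F^x,A^x).\tag{3.1}$$

Formula (3.1) says that translating the problem translates $\mathbf G$ in the variable $x$. Only the returned value has to be continuous in $F$. The requests, the branching and the number of steps need not be.

**Definition 3.2.** A *reformulation* of (1.1) on $H\times Y$ assigns to all admissible data a monotone Lipschitz mapping $\mathbf F$ and a maximal monotone operator $\mathbf A$ on $H\times Y$, such that $\mathbf F$ and $I-J_1^{\mathbf A}$ are explicit and
$$\Omega=\{x\in H\mid 0\in\mathbf F(x,y)+\mathbf A(x,y)\text{ for some }y\in Y\}.$$
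For the *single-valued problem*, Definitions 3.1 and 3.2 are restricted to data with $A_1=\dots=A_N=0$.

Let $\mathcal M$ be the set of monotone $1$-Lipschitz maps $F:X\to H$ whose components have a common zero. A rule $\Gamma:\mathcal M\to H$ is *monotone* if $x\mapsto\Gamma(F^x)$ is monotone for every $F\in\mathcal M$, that is, if
$$\langle\Gamma(F^w)-\Gamma(F),w\rangle\ge0\qquad(F\in\mathcal M,\ w\in H).\tag{3.2}$$

Fix a monotone rule $\Gamma$ and a point $z\in H$. A *record* is a map $\tau:Q\to H$, where $Q\subset X$ is finite and contains $(1,z),\dots,(N,z)$, and $\tau$ vanishes at these $N$ points. Let $\mathcal M(\tau)$ be the convex set of all $F\in\mathcal M$ that extend $\tau$.

The record is *strict* if $\mathcal M(\tau)$ contains a strict map. It is *affine* if there are $a\in H$ and a finitely supported nonnegative measure $\nu$ on $X\setminus Q$ such that
$$\Gamma(F)=a+\int F\,d\nu\qquad\text{for all }F\in\mathcal M(\tau).$$

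**Lemma 3.3.** *Let $\dim H\ge3$, let $\tau:Q\to H$ be a strict record, and let $q\in X\setminus Q$. Let $\tau_g$ be the extension of $\tau$ by $\tau_g(q)=g$, and put $U=\{g\in H\mid\tau_g\text{ is strict}\}$. If $\tau_g$ is affine for every $g\in U$, then $\tau$ is affine.*

*Proof.* The set $U$ is nonempty, open and convex. Put $Q'=Q\cup\{q\}$, and choose a pair $(a_g,\nu_g)$ representing $\Gamma$ on $\mathcal M(\tau_g)$ for each $g\in U$.

For given $g\in U$ and $u\in H$, we use the notation
$$P=\operatorname{supp}\nu_g,\qquad Z=P\cup Q',\qquad \lambda_\varepsilon=\nu_{g+\varepsilon u}-\nu_g .$$
We also fix a strict $F\in\mathcal M(\tau_g)$, and a cutoff $\chi$ that equals $1$ near $q$ and is supported in a ball about $q$ containing no other point of $Z$. The proof has four steps.

**Step 1.** *If a test function $\psi$ vanishes on $Q'$, then $\int\psi\,d\lambda_\varepsilon\to0$ as $\varepsilon\to0$.*

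Fix a unit vector $e$ and a small $t>0$. For small $|\varepsilon|$, both $F+\varepsilon\chi u$ and $F+\varepsilon\chi u+t\psi e$ belong to $\mathcal M(\tau_{g+\varepsilon u})$. Therefore
$$te\int\psi\,d\nu_{g+\varepsilon u}=\Gamma(F+\varepsilon\chi u+t\psi e)-\Gamma(F+\varepsilon\chi u),$$
and the right side is continuous at $\varepsilon=0$.

**Step 2.** *Let $e\perp u$ be a unit vector. If a test function $\psi$ vanishes near $Q'$ and $\partial_e\psi=0$ near $P$, then $\int\psi\,d\lambda_\varepsilon=o(\varepsilon)$.*

Put $\psi_0(q+h)=-\chi(q+h)\langle u,h\rangle$, extended by zero to the other copies of $H$. This test function vanishes on $Q'$, and $\partial_e\psi_0=0$ near $Z$. By Lemma 2.4, $V_{\psi_0}(q+te)=tu$ for small $|t|$.

Choose $r$ so small that all the properties stated near points of $Z$ hold on the closed balls of radius $r$, and that these balls are disjoint. Take $B$ and $s$ from Lemma 2.3. For $\kappa=\pm1$ define
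$$K=B+\kappa tV_\psi+\varepsilon\Big(\chi u+\frac\kappa sV_{\psi_0}\Big),\qquad w=-\kappa se .$$
By Lemmas 2.3 and 2.4, there is $t_0>0$ such that $K$ is monotone and $1$-Lipschitz for $|t|,|\varepsilon|\le t_0$. Moreover,
$$K(\xi)=K(\xi+w)=\tau(\xi)\quad(\xi\in Q),\qquad K(q)=g+\varepsilon u,\qquad K(q+w)=g .$$
Thus $K\in\mathcal M(\tau_{g+\varepsilon u})$ and $K^w\in\mathcal M(\tau_g)$.

The function
$$\langle K,e\rangle=\langle B,e\rangle+\kappa t\psi+\frac{\kappa\varepsilon}{s}\psi_0$$
takes the same value at $\xi$ and $\xi+w$ for every $\xi\in P$. Hence (3.2), which says $\kappa\langle\Gamma(K)-\Gamma(K^w),e\rangle\ge0$, becomes
$$\kappa\Delta_\varepsilon+t\int\psi\,d\lambda_\varepsilon+\frac\varepsilon s\int\psi_0\,d\lambda_\varepsilon\ge0,$$
where
$$\Delta_\varepsilon=\langle a_{g+\varepsilon u}-a_g,e\rangle+\int\langle B,e\rangle\,d\lambda_\varepsilon .$$
The signs of $\kappa$ and $t$ are at our disposal, so
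$$|\Delta_\varepsilon|+t_0\Big|\int\psi\,d\lambda_\varepsilon\Big|\le\frac\varepsilon s\int\psi_0\,d\lambda_\varepsilon .\tag{3.3}$$
The right side is $o(\varepsilon)$ by Step 1.

**Step 3.** *The measure $\nu_g$ does not depend on $g$.*

Since $\dim H\ge3$, there are orthonormal vectors $e_1,e_2\perp u$. Let $\Pi_j$ be the projection onto $e_j^\perp$. Let $\mathcal T$ be the linear space of test functions that vanish near $Q'$ and satisfy $\int\psi\,d\lambda_\varepsilon=o(\varepsilon)$.

For $\xi\in P$ choose cutoffs $\chi_\xi\ge0$, equal to $1$ near $\xi$ and supported in disjoint closed balls that miss $Q'$. In the term indexed by $\xi$ below, $h$ denotes the displacement from $\xi$. Step 2, applied with $e_1$ and with $e_2$, shows that
$$\omega=\sum_{\xi\in P}\chi_\xi\cdot\big(\|\Pi_1h\|^2+\|\Pi_2h\|^2\big)\in\mathcal T .$$
Note that $\omega\ge\sum_\xi\chi_\xi\|h\|^2$ and that $\omega=0$ on $P$.

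Now let $\psi$ be any test function vanishing near $Q'$. Write $\psi=\psi_1+\psi_2+\psi_3$, where
$$\psi_2=\sum_{\xi\in P}\chi_\xi\,\partial_{e_1}\psi(\xi)\langle h,e_1\rangle,\qquad \psi_3=\sum_{\xi\in P}\chi_\xi\cdot\big(\psi-\psi(\xi)-\langle\nabla\psi(\xi),h\rangle\big).$$
Near $P$ we have $\partial_{e_1}\psi_1=0$ and $\partial_{e_2}\psi_2=0$, so $\psi_1,\psi_2\in\mathcal T$. Taylor's formula gives $|\psi_3|\le C\omega$. Since $\nu_{g+\varepsilon u}$ is nonnegative and $\psi_3=\omega=0$ on $P$,
$$\Big|\int\psi_3\,d\lambda_\varepsilon\Big|\le C\int\omega\,d\nu_{g+\varepsilon u}=C\int\omega\,d\lambda_\varepsilon=o(\varepsilon).$$
Hence $\psi\in\mathcal T$.

As $g$ and $u$ were arbitrary, all directional derivatives of $g\mapsto\int\psi\,d\nu_g$ vanish on the convex set $U$, so this function is constant. The functions $\psi$ separate finitely supported measures on $X\setminus Q'$. Therefore $\nu_g$ is a fixed measure $\nu$.

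**Step 4.** *There are $a\in H$ and $b\ge0$ with $a_g=a+bg$ on $U$.*

Now $\lambda_\varepsilon=0$. So (3.3) gives $\langle a_{g+\varepsilon u}-a_g,e\rangle=0$ for $e\perp u$ and small $|\varepsilon|$. Applying this along segments in $U$, we obtain $a_{g'}-a_g=b(g,g')(g'-g)$ with a scalar $b(g,g')$, for distinct $g,g'\in U$. For three noncollinear points the three scalars coincide, by linear independence. Since $U$ is open, it follows that $b(g,g')$ is a constant $b$.

To find its sign, take $B$, $s$ and $e$ as in Step 2, and put $K=B+\varepsilon\chi\sigma e$ with small $\varepsilon>0$. Lemma 2.3 gives $K\in\mathcal M(\tau_g)$ and $K^{se}\in\mathcal M(\tau_{g+\varepsilon se})$, and $K^{se}=K$ on $P$. Thus (3.2) yields $b\varepsilon s\ge0$.

We have shown that $\Gamma(F)=a+bF(q)+\int F\,d\nu$ for every strict $F\in\mathcal M(\tau)$. Any member of $\mathcal M(\tau)$ is a limit, uniformly on bounded sets, of its proper convex combinations with a strict member. So the formula holds on all of $\mathcal M(\tau)$. □

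**Theorem 3.4.** *Let $\dim H\ge3$. A rule $\Gamma:\mathcal M\to H$ is monotone if and only if there are $a\in H$ and finitely many $b_j\ge0$ and $(i_j,h_j)\in X$ such that*
$$\Gamma(F^x)=a+\sum_jb_jF_{i_j}(x+h_j)\qquad\text{for all }F\in\mathcal M,\ x\in H.\tag{3.4}$$

*Proof.* Rules of the form (3.4) are clearly monotone. Conversely, let $\Gamma$ be monotone.

**Step 1.** *For every $z\in H$, the record consisting only of the zeros at $(1,z),\dots,(N,z)$ is affine.*

This record is strict, as $F_i=\frac12(I-z)$ shows. Suppose that it is not affine. We run the procedure for $\Gamma$ against a resisting oracle, in the manner of [10], keeping the record strict and not affine. A request for a resolvent of the zero operator, or for a value already recorded, has a known answer. For any other request, Lemma 3.3 provides an answer that keeps the record strict and not affine.

The procedure cannot stop. If it did, $\Gamma$ would be constant on $\mathcal M(\tau)$ for the current record $\tau$, and $\tau$ would be affine. We therefore obtain records $\tau_n$ with nonempty nested sets $\mathcal M(\tau_n)$.

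Each of these sets is compact for pointwise weak convergence, by Tychonoff's theorem. Indeed, its members satisfy $\|F_i(p)\|\le\|p-z\|$, and the conditions defining it are closed. So there is $F\in\bigcap_n\mathcal M(\tau_n)$. The procedure does not stop on this $F$, a contradiction.

**Step 2.** *The representation can be chosen independently of $z$.*

By Step 1, $\Gamma(F)=a_z+\int F\,d\nu_z$ whenever $z$ is a common zero of $F$. Taking $F=0$ gives $a_z=\Gamma(0)=:a$.

Fix $\xi=(i,p)$ and $z\ne p$. Let $C$ be the closed ball with centre $z$ and radius $\|p-z\|/2$, and let $z'\in C$. The map $F$ with all components equal to $\frac12(I-P_C)$ is monotone and $\frac12$-Lipschitz. It vanishes on $C$ and is strongly monotone near $p$.

Choose a cutoff $\chi$ with $\chi(\xi)=1$, supported in a small ball about $\xi$ that contains no other atom of $\nu_z$ or $\nu_{z'}$. For a unit vector $e$ and small $t>0$, the map $F+t\chi e$ belongs to $\mathcal M$ and vanishes on $C$. Hence
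$$t\nu_z(\{\xi\})e=\Gamma(F+t\chi e)-\Gamma(F)=t\nu_{z'}(\{\xi\})e .$$
So $z\mapsto\nu_z(\{\xi\})$ is locally constant on the connected set $H\setminus\{p\}$. Call its value $\nu(\{\xi\})$.

For each $z$, the measures $\nu$ and $\nu_z$ differ at most at $(1,z),\dots,(N,z)$. Thus $\nu$ is finitely supported, and $\Gamma(F)=a+\int F\,d\nu$ on all of $\mathcal M$. This is (3.4). □

The auxiliary variable $y$ may enter (3.1) in an arbitrary nonlinear way. The next lemma shows that, on skew-adjoint data, it still yields only linear measurements of the values of the operators. We use that, if $x\ne0$, $x\perp g$ and $\|x\|\ge\|g\|$, then
$$Sk=\frac{\langle x,k\rangle g-\langle g,k\rangle x}{\|x\|^2}\tag{3.5}$$
defines a skew-adjoint operator with $\|S\|\le1$ and $Sx=g$.

**Lemma 3.5.** *Let $\dim H\ge3$. Let $\mathbf G$ be explicit on $H\times Y$, and monotone and continuous for all data in $\mathcal M$. There are scalars $b_i$ and linear maps $M_i:H\to Y$ such that*
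$$\Phi(g_1,\dots,g_N)=\Big(\sum_ib_ig_i,\ \sum_iM_ig_i\Big)$$
*has the following property. Whenever the data are skew-adjoint operators $F_i=S_i$ with $\|S_i\|\le1$,*
$$\mathbf G(x'+x,y)-\mathbf G(x',y)=\Phi(S_1x,\dots,S_Nx)\qquad(x,x'\in H,\ y\in Y).\tag{3.6}$$

*Proof.* For each $y$, the $H$-component of $\Gamma_y$ is a monotone rule. By Theorem 3.4, for skew-adjoint data the $H$-component of $\mathbf G(x',y)$ has the form
$$a(y)+\sum_iS_i\big(b_i(y)x'+p_i(y)\big),$$
where $a(y)$, $b_i(y)$ and $p_i(y)$ do not depend on the $S_i$.

Since $\langle S_ix,x\rangle=0$, Lemma 2.5 applies with $v=(x,0)$. So the left side of (3.6) is a vector $\ell=(\ell_H,\ell_Y)$ independent of $(x',y)$. Evaluating at $(0,0)$ gives $\ell_H=\sum_ib_i(0)S_ix$. The last formula of Lemma 2.5, at $\zeta=(0,y)$, gives
$$\langle\ell_Y,y\rangle=-\langle a(y)-a(0),x\rangle+\sum_i\langle p_i(y)-p_i(0),S_ix\rangle .$$
If all $S_i=0$, then $\ell=0$ by (3.1). Hence $a(y)=a(0)$ for all $y$.

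Next, let only $S_i$ be nonzero and use (3.5). For every $g\in H$, the function $y\mapsto\langle p_i(y)-p_i(0),g\rangle$ is then seen to be a continuous linear functional. Write it as $\langle M_ig,y\rangle$. The map $M_i$ is linear, and (3.6) holds with $b_i=b_i(0)$. □

**Theorem 3.6.** *Reformulations are understood in the sense of Definition 3.2.*

(i) *Let $H=\mathbb R^m$ with $m\ge3$. The least dimension of $H\times Y$ in a reformulation of the single-valued problem is*
$$Nm-\rho(m,N-1).$$

(ii) *Let $H=\mathbb R^m$ with $m\ge3$. For the general problem (1.1), the least dimension lies between $Nm-\rho(m,N-1)$ and $Nm$. In particular, it equals $Nm$ if $N\le m$.*

(iii) *If $H$ is infinite-dimensional and $N\ge2$, then $Y$ is infinite-dimensional in every reformulation, even of the single-valued problem.*

*Proof.* A reformulation of the general problem restricts to one of the single-valued problem. So in Steps 1 and 2 we consider a reformulation $(\mathbf F,\mathbf A)$ of the latter. Let $\Phi$ be the map that Lemma 3.5 associates with $\mathbf F$.

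**Step 1.** *If $(g_1,\dots,g_N)\in\ker\Phi$ is nonzero, then $g_1,\dots,g_N$ span $H$.*

First consider any skew-adjoint data. The mapping $\mathbf R=I-J_1^{\mathbf A}$ is explicit and firmly nonexpansive. By Lemma 3.5 applied to $\mathbf R$, for $v=(x,0)$ we have
$$\|\mathbf R(\zeta+v)-\mathbf R(\zeta)\|^2\le\langle\mathbf R(\zeta+v)-\mathbf R(\zeta),v\rangle=0 .$$
The graph of $\mathbf A$ consists of the pairs $(\zeta-\mathbf R\zeta,\mathbf R\zeta)$. It follows that $\mathbf A(x,y)=\mathbf A(0,y)$ for all $x$ and $y$.

Now suppose that $\Phi(g_1,\dots,g_N)=0$ and that the $g_i$ do not span $H$. Choose $x\neq0$ orthogonal to all of them, with $\|x\|\ge\max_i\|g_i\|$. By (3.5), there are skew-adjoint data with $S_ix=g_i$. Since $0\in\Omega$, some point $(0,y_0)$ is a zero of $\mathbf F+\mathbf A$.

By (3.6), $\mathbf F(x,y_0)=\mathbf F(0,y_0)$. So $(x,y_0)$ is also a zero, and hence $x\in\Omega$. This means that $g_i=S_ix=0$ for all $i$.

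**Step 2.** *The lower bounds.*

Let $b'=(b_1,\dots,b_N)$ if this vector is nonzero, and let $b'$ be any nonzero vector of $\mathbb R^N$ otherwise. Put
$$W=\Big\{(g_i)\in H^N\ \Big|\ \sum_ib_i'g_i=0\Big\}.$$
Then $\Phi(W)\subset\{0\}\times Y$. Deleting a component $g_i$ with $b_i'\neq0$ identifies $W$ with $H^{N-1}$ and does not change the span of the components.

If $H=\mathbb R^m$, Step 1 shows that $W\cap\ker\Phi$ becomes a space of $m\times(N-1)$ matrices whose nonzero members have rank $m$. Therefore
$$\dim Y\ge(N-1)m-\rho(m,N-1).$$
If $H$ is infinite-dimensional, Step 1 shows that $\Phi$ is injective, and (iii) follows.

**Step 3.** *The upper bound in (i).*

Give $H^N$ the inner product $\frac1N\sum_i\langle g_i,g_i'\rangle$, and let $Y_0=\{(y_i)\mid\sum_iy_i=0\}$. Take a matrix space of dimension $\rho(m,N-1)$ as in Definition 2.1. To each matrix append, as an $N$th column, the negative of the sum of its columns. This gives a subspace $\mathcal K\subset Y_0$ of the same dimension, in which the components of every nonzero element span $H$.

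Put $Y=Y_0\cap\mathcal K^\perp$. The map $(x,y)\mapsto(x+y_i)_i$ identifies $H\times Y$ isometrically with $\mathcal K^\perp$, which has dimension $Nm-\rho(m,N-1)$. Define $\mathbf A=0$ and
$$\mathbf F(x,y)=P_{\mathcal K^\perp}\big(F_1(x+y_1),\dots,F_N(x+y_N)\big)+y .\tag{3.7}$$
This mapping is explicit, monotone and $2$-Lipschitz. If $x\in\Omega$, then $\mathbf F(x,0)=0$.

Conversely, let $\mathbf F(x,y)=0$, and choose $z\in\Omega$. Taking the inner product with $(x-z,y)$ gives
$$\frac1N\sum_i\langle F_i(x+y_i),x+y_i-z\rangle+\|y\|^2=0 .$$
All terms are nonnegative. Hence $y=0$ and $F_i(x)\perp x-z$ for every $i$. By (3.7), $(F_i(x))_i\in\mathcal K$. If $x\ne z$, the vectors $F_i(x)$ do not span $H$, so they all vanish. In either case $x\in\Omega$.

**Step 4.** *The upper bound in (ii).*

Here we use the usual product space [11]. Take $\mathcal K=\{0\}$ in (3.7), and let $\mathbf A=A_1\times\dots\times A_N$. Then $(I-J_1^{\mathbf A})(x,y)$ has components $y_i-J_1^{A_i^x}(y_i)$, so it is explicit.

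A point $(x,y)$ is a zero of $\mathbf F+\mathbf A$ exactly when $-y_i\in(F_i+A_i)(x+y_i)$ for all $i$. In that case, for $z\in\Omega$, monotonicity gives
$$0\le\sum_i\langle-y_i,x+y_i-z\rangle=-\sum_i\|y_i\|^2 .$$
Thus the zeros are precisely the points $(x,0)$ with $x\in\Omega$. Finally, $\rho(m,N-1)=0$ when $N\le m$. □

## 4. Examples

**Example 4.1.** For $N=m+1$ single-valued operators, Lemma 2.2 shows that exactly the Radon–Hurwitz number of variables can be saved. Four operators in $\mathbb R^3$ need $11$ variables, and five operators in $\mathbb R^4$ need $16$. In the second case one may identify $\mathbb R^4$ with the quaternions and use
$$\mathcal K=\{(g,\ g\mathrm i,\ g\mathrm j,\ g\mathrm k,\ -g(1+\mathrm i+\mathrm j+\mathrm k))\mid g\in\mathbb R^4\}$$
in (3.7).

The first experiment in [7] has $N=10$ and $m=5,10,15$. For the last two sizes, the least dimension for the general problem is $100$ and $150$, respectively. For $m=5$, the single-valued problem needs exactly $42$ variables, because $\rho(5,9)=8$.

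To verify this value, note that octonion multiplication gives $\rho(5,9)\ge8$. A bilinear map $\mathbb R^9\times\mathbb R^5\to\mathbb R^9$ without zero divisors would give a five-dimensional space of $9\times9$ matrices with all nonzero members invertible. This contradicts Lemma 2.2.

**Example 4.2.** Theorem 3.4 is false in the plane. Let $H=\mathbb C$, $N=1$, and
$$G(x)=F(x)+F(x+\mathrm iF(x)).$$
For $w=x'-x\ne0$, the increments of the two terms have the form $\alpha w$ and $\beta(1+\mathrm i\alpha)w$, where $|\alpha|,|\beta|\le1$ and $\operatorname{Re}\alpha,\operatorname{Re}\beta\ge0$. Since
$$\operatorname{Re}(\alpha+\beta+\mathrm i\alpha\beta)=(1-\operatorname{Im}\beta)\operatorname{Re}\alpha+(1-\operatorname{Im}\alpha)\operatorname{Re}\beta\ge0,$$
the mapping $G$ is always monotone. It is not of the form (3.4), because $F=tI$ gives $G=(2t+\mathrm it^2)I$, which is not affine in $t\in[0,1]$.

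**Example 4.3.** Finite termination is essential in Theorem 3.6. The mapping $\sum_i(I-J_1^{F_i+A_i})$ on $H$ is monotone and Lipschitz, and its zero set is $\Omega$. It commutes with translations and depends continuously on $F$. So it would be a reformulation with $Y=\{0\}$ if it could be evaluated by a finite procedure.

**Example 4.4.** Commutation with translations is also essential. Let $H=\mathbb R^m$, and suppose that the procedure may use the position of $x$ relative to a fixed dense sequence.

For every $i$ and every point $v$ of that sequence, compute $z^i$ and $d^i$ by (1.3) with $r=1/2$. Then $2d^i\in(F_i+A_i)(z^i)$. So the affine function $t\mapsto\langle d^i,t-z^i\rangle$ is nonpositive on $\Omega$. Enumerate these functions, and multiply the $n$th by $2^{-n}/(1+\|d^i\|(1+\|z^i\|))$. We obtain affine functions $\ell_n$ with $|\ell_n(t)|\le2^{-n}(1+\|t\|)$ and $\|\nabla\ell_n\|\le1$.

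If $t\notin\Omega$, then for some $i$ the choice $v=t$ gives $\langle d^i,t-z^i\rangle\ge\frac12\|t-z^i\|^2>0$. By continuity and density, some $\ell_n(t)$ is positive. Hence the convex function $f=\sup_n(\ell_n^+)^2$ vanishes exactly on $\Omega$, and $f\le\operatorname{dist}(\cdot,\Omega)^2$.

It follows that $I-\operatorname{prox}_f$ is monotone and Lipschitz with zero set $\Omega$, and that $\operatorname{prox}_fx\notin\Omega$ whenever $x\notin\Omega$. This mapping depends continuously on $F$, since each $\ell_n$ does and the tail bound is uniform.

To evaluate it at $x$, first test whether $x\in\Omega$ by (1.3), and return $0$ if so. Otherwise compute $p_n=\operatorname{prox}_{f_n}x$, where $f_n=\max_{k\le n}(\ell_k^+)^2$, until
$$f_n(p_n)>4^{-n}(1+\|p_n\|)^2 .$$
When this holds, $f=f_n$ near $p_n$, so $p_n=\operatorname{prox}_fx$. It does hold for large $n$, because $f$ is positive at $\operatorname{prox}_fx$ and therefore agrees with $f_n$ near that point. Thus $Y=\{0\}$ suffices without (3.1).

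## 5. Conclusions

In dimension at least three, a finite, continuous, translation-invariant rule that preserves monotonicity is, up to a constant, a nonnegative combination of translates of the given mappings. Within the class of Definition 3.2, this makes the product space optimal for (1.1) when $N\le m$. For single-valued problems, it identifies the least dimension for all $N$ in terms of bilinear maps without zero divisors.

Three questions remain open. The first is the least dimension for $m=2$, where Example 4.2 shows that a different argument is needed. The second is its exact value when $N>m$ and multi-valued parts are present; there our bounds differ by $\rho(m,N-1)\le N-1$. The third is whether Theorem 3.6 survives without the continuity requirement in Definition 3.1.
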